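# Monotone imitation is undecidable when two individuals are sampled

Claude

*Autonomous unpublished manuscript*

**Abstract**

A behavioral rule is *first-order monotone* (FOM) if, whatever the payoff distributions, a population that follows it is expected to move toward the first-order stochastically dominant actions. Oyarzun and Ruf (Econ Theory 41:411-441, 2009) characterized these rules when each individual samples one other, and proposed doing the same for larger samples. We show that no effective characterization exists. With payoffs in $[0,1]$ and two or more sampled individuals, no algorithm decides whether a continuous piecewise linear rule is FOM. For semialgebraic rules, which may be discontinuous, the problem is $\Pi^1_1$-complete, and the worst-case long-run loss of an infinite population cannot be computed to within any fixed error below $1/2$. For semialgebraic rules we also locate the exact boundary: first- and second-order monotonicity are decidable if and only if one individual is sampled, and Schlag's improving property if and only if at most two are.

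Keywords: Imitation, Social learning, Stochastic dominance, Undecidability, Copositivity

JEL Classification: C73, D81, D83

## 1 Introduction

Someone who has tried an action and has seen how a few others fared must decide whom to copy. A central aim of the theory of imitation is to say which ways of making this decision lead a population to the choice that informed rational agents would make. When each individual sees one other, the answer is short and complete. In this paper we show that with one more observation no effective answer exists.

We study the model of Schlag [21] and Oyarzun and Ruf [18]. Individuals repeatedly choose among actions whose payoffs, which lie in $[0,1]$, have unknown distributions. Each sees her own action and payoff, together with those of $n$ sampled individuals. A *behavioral rule* turns this information into her next choice. The rule is *first-order monotone* (FOM) if it is always expected to raise the share of the first-order stochastically dominant actions.

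For $n=1$, Oyarzun and Ruf prove that a rule is FOM exactly when it is imitative and its net-switching functions satisfy a symmetry condition, a monotonicity condition and a sign condition. In their Section 6 they propose characterizing such properties for $n\geq2$. Their result is valuable because it replaces a statement about all distributions with a test on the formula for the rule. For *semialgebraic* rules, those defined by finitely many polynomial inequalities, the test can be carried out mechanically. Any characterization of the same kind for larger samples, however long, would likewise give an algorithm.

Section 2 sets out the framework. In Section 3 we prove that for every $n\geq2$ there is no such algorithm (Theorem 1). This is already so with two actions and with rules that are imitative, treat the actions alike, and are continuous and piecewise linear with a bounded number of pieces. From a computer program we construct a rule that is FOM if the program runs forever. If the program halts, there is an environment in which the rule moves the population toward the dominated action.

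In Section 4 we turn to infinite populations and to semialgebraic rules, which may have jumps, as Imitate if Better does. Here the difficulty is not confined to small mistakes. No algorithm separates FOM rules from rules under which everyone abandons an action that pays $1$ with probability at least $0.99$ for one that never pays more than $0.01$ (Theorem 2). We also find the exact complexity of first-order monotonicity for these rules: it is $\Pi^1_1$-complete (Theorem 3). It therefore remains undecidable even with an oracle for the halting problem.

Section 5 discusses the scope of the results, and Appendix A contains the technical lemma on which they rest. Appendices B and C treat the other two standard criteria, second-order monotonicity [18] and the improving property [21]. For semialgebraic rules the outcome is as follows. The decidable entries come from the characterizations in [18], [21] and [22].

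| Property | $n=1$ | $n=2$ | $n\geq3$ |
|---|---|---|---|
| First-order monotone | decidable | undecidable | undecidable |
| Second-order monotone | decidable | undecidable | undecidable |
| Improving | decidable | decidable | undecidable |

The second observation matters because an individual can now see two payoffs from one action while comparing it with another. Her expected response is then a quadratic form in a payoff distribution. Monotonicity requires this form to be positive on probability measures, although its kernel may take negative values. We design kernels for which positivity fails exactly when a computation of a prescribed kind can be written into the support of a distribution.

Characterizing rules by their performance in all environments goes back, for imitation, to Schlag [21]. Schlag [22] treats expected payoffs with two sampled individuals, and Hofbauer and Schlag [12] study particular rules for larger samples. Morales [15], Börgers, Morales and Sarin [5], and Oyarzun and Sarin [20] obtain characterizations in other information settings. Later work addresses convergence [19], heterogeneous populations [11] and ordinal imitation in games [13]. We know of no earlier undecidability result in this literature. Andrade, Frongillo and Piliouras [3] show that learning dynamics in games can simulate computation. In our counterexamples the dynamics are one-dimensional and monotone, and all the difficulty comes from the quantifier over environments.

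Mathematically, the closest precedent is the theorem of Hatami and Norine [10] on inequalities between graph densities, with its relatives for weighted graphs [4] and symmetric functions [1], [7]. Those proofs encode Diophantine equations in polynomials of high degree. With two sampled individuals we have only quadratic forms to work with, so a different construction is needed. We use the mass-shifting argument of Motzkin and Straus [16] and the arithmetic coding of machines of Minsky [14] and Conway [6]. Nonnegativity of a quadratic form on nonnegative vectors or measures is known as copositivity. It is co-NP-complete for matrices [17], and was studied for kernels by Dobre et al. [8].

## 2 Framework

A finite set $A$ of at least two actions is fixed throughout. Action $a$ pays a random amount in $[0,1]$ with distribution $F_a$ and mean $m_a$. Payoffs are independent across individuals and periods. The vector $(F_a)_{a\in A}$ is the *environment*. We write $m_F$ for the mean of a distribution $F$.

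We write $F$ fosd $G$ if $F(x)\leq G(x)$ for all $x$, and $F$ sfosd $G$ if in addition $F\neq G$. We write $F$ sosd $G$ if $\int_0^x(G-F)\,dt\geq0$ for all $x$. Let $A^*$ be the set of actions $a$ with $F_a$ fosd $F_b$ for all $b$, and define $A_*$ in the same way with sosd.

The population $W$ is finite and has at least $n+1$ members. Individual $w_0$ samples the ordered list $w_1,\dots,w_n$ of distinct other individuals with probability $\Pr(w_0\curvearrowright w_1,\dots,w_n)$, independently of the payoffs. Extending the assumptions of [18], we take this probability to be positive and invariant under permutations of $w_0,\dots,w_n$. Uniform sampling is an example.

A *behavioral rule* is a measurable map $L:(A\times[0,1])^{n+1}\to\Delta(A)$. Its arguments are the individual's own action and payoff, followed by those in her sample. The rule is *imitative* if it chooses only among these actions, and *neutral* if it commutes with relabelings of $A$. Let $p_a$ be the current share of $a$ and $p'_a$ its expected share in the next period. For $S\subseteq A$ put $p(S)=\sum_{a\in S}p_a$, and similarly for $p'$.

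**Definition 1.** Each of the following conditions is required for all populations, sampling procedures and current choices.

(i) $L$ is *FOM* if in every environment $p'(A^*)\geq p(A^*)$, strictly so when $0<p(A^*)<1$.

(ii) $L$ is *second-order monotone* (SOM) if $p'(A_*)\geq p(A_*)$ in every environment with equal means.

(iii) $L$ is *improving* if $\sum_a(p'_a-p_a)m_a\geq0$ in every environment.

To be the input of an algorithm, a rule must have a finite description.

**Definition 2.** A rule is *semialgebraic* if, for each list of observed actions, the graph of each choice probability is given by a Boolean combination of polynomial inequalities with rational coefficients. It is *piecewise linear* if each choice probability is built from rational affine functions of the payoffs by rational linear combinations, maxima and minima. The *length* of such a description is the number of operations in it.

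Piecewise linear rules are thus continuous and semialgebraic.

Two familiar rules illustrate the definition. Suppose that an individual earned $x$ and the first person in her sample earned $y$. Under Proportional Imitation she copies him with probability $(y-x)^+$, so this rule is piecewise linear. Under Imitate if Better she copies him if $y>x$, so this rule is semialgebraic but discontinuous.

## 3 First-order monotone behavioral rules

We begin with the decidable case. By Tarski's theorem [23], there is an algorithm that decides every statement built from polynomial inequalities with rational coefficients, logical connectives and quantifiers over real numbers. We call such statements *elementary*.

**Proposition 1.** *If $n=1$, it is decidable whether a semialgebraic rule is FOM.*

*Proof.* For $a\neq b$ put $g_{ab}(x,y)=L(a,x,b,y)_b-L(b,y,a,x)_a$. By [18, Proposition 1], $L$ is FOM if and only if it is imitative and every $g_{ab}$ is antisymmetric, nondecreasing in $y$, and positive for $y>x$. This is an elementary statement. □

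For general $n$ we organize the accounting by groups of $n+1$ individuals. Suppose that the members of a group play $\mathbf a=(a_0,\dots,a_n)$ and receive independent payoffs $X_i\sim F_{a_i}$. The expected net gain of action $a$ in the group is

$$\Gamma_a(\mathbf a):=\frac1{(n+1)!}\sum_\sigma E\Big[L\big(a_{\sigma(0)},X_{\sigma(0)},\dots,a_{\sigma(n)},X_{\sigma(n)}\big)_a-1_{\{a_{\sigma(0)}=a\}}\Big],$$

where $\sigma$ ranges over the permutations of $\{0,\dots,n\}$.

**Lemma 1.** *Each property in Definition 1 holds if and only if it holds in populations of size $n+1$. In such a population, $p'_a-p_a=\Gamma_a(\mathbf a)$.*

*Proof.* Let $a(w)$ be the action of $w$. Symmetry of sampling gives

$$p'_a-p_a=\frac1{|W|}\sum_{w_0,\dots,w_n}\Pr(w_0\curvearrowright w_1,\dots,w_n)\,\Gamma_a\big(a(w_0),\dots,a(w_n)\big).$$

This is an average over all groups, with positive weights. If $0<p(A^*)<1$, some group contains actions both in and outside $A^*$. □

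**Definition 3.** Let $F$ sfosd $G$. A rule is *reversed at* $(F,G)$ if $\Gamma_a(\mathbf a)<0$ whenever $F_a=F$, $F_b=G$, and the actions present in $\mathbf a$ are exactly $a$ and $b$. It *stalls at* $(F,G)$ if all these gains are zero.

In either case the rule is not FOM, as one sees by giving $F$ to one action and $G$ to all others.

*Remark 1.* An imitative rule can be used with a larger sample by ignoring the additional observations. The gain in a group is then the average of the gains in its subgroups of the original size. Hence the properties in Definitions 1 and 3 are preserved. It therefore suffices to prove Theorems 1–3 for $n=2$, apart from the upper bound in Theorem 3.

All our rules have the following form. Let $n\geq2$, and let $h(x;y_1,\dots,y_n)$ be symmetric in the $y_i$, with $|h|\leq H$ for an integer $H\geq1$. Call a group *lopsided* if one member plays some action $a$ and the other $n$ play the same action $b\neq a$. Let $x$ be the payoff of the lone member and $y_1,\dots,y_n$ those of the others. The rule $L_h$ is defined as follows.

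- If an individual and her sample form a lopsided group, she switches to the other action with probability $\max(-h,0)/H$ if she is the lone member, and with probability $\max(h,0)/(nH)$ otherwise.
- In any other group she applies Proportional Imitation to the first person in her sample.

The rule $L_h$ is neutral and imitative. It is piecewise linear or semialgebraic whenever $h$ is. Put

$$u_G(x):=\int h(x;y_1,\dots,y_n)\,dG(y_1)\cdots dG(y_n),\qquad\Psi(F,G):=\int u_G\,dF.$$

In a lopsided group,

$$\Gamma_a=-\Gamma_b=\frac{\Psi(F_a,F_b)}{(n+1)H}.\tag{1}$$

In any other group,

$$\Gamma_a=\frac1{n(n+1)}\sum_{i:\,a_i=a}\ \sum_{j:\,a_j\neq a}(m_a-m_{a_j}),$$

and these gains satisfy all three conditions of Definition 1. Thus only lopsided groups need to be examined.

We write $\operatorname{sym}$ for averaging over the orders of the $y_i$. This operation does not affect $u_G$.

**Lemma 2.** *Let $n=2$ and suppose that $\Psi(G,G)=0$ for all $G$.*

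*(i) If $u_G$ is strictly increasing for every $G$, then $L_h$ is FOM.*

*(ii) Suppose that $F$ sfosd $G$ and $\Psi(F,G)=-\Psi(G,F)$. Then $L_h$ is reversed at $(F,G)$ if this number is negative, and stalls there if it is zero.*

*Proof.* We have $\Psi(F,G)=\int u_G\,d(F-G)$. Under the hypothesis of (i), this is positive if $F$ sfosd $G$ and negative if $G$ sfosd $F$. Every action in $A^*$ strictly dominates every action outside $A^*$, so (1) and Lemma 1 give (i). For (ii), a group of three with exactly two actions is lopsided, and by (1) the gain of the better action is $\Psi(F,G)/(3H)$ or $-\Psi(G,F)/(3H)$. □

*Example.* Let $\phi(x)=(x-\frac12)^+$, $\psi(x)=\min(4x-1,1)$ and $J(y,z)=\psi(y)\psi(z)+\frac12$. Take

$$h(x;y,z)=\operatorname{sym}\big[\phi(x)J(y,z)-\phi(y)J(x,z)+\psi(x)-\psi(y)\big].$$

The bracket is antisymmetric in $x$ and $y$, so $\Psi(G,G)=0$. The slope of $u_G$ is at least $2$ below $\frac12$, and equals $(\int\psi\,dG)^2+\frac12$ above. Hence $L_h$ is FOM. Yet $h(x;0,\frac12)$ is strictly decreasing for $x>\frac12$. With two sampled individuals, a FOM rule can make an action less attractive when its payoff rises.

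We shall replace $J$ by a kernel that encodes a machine. A *machine* has finitely many states, an initial state $q_0$, and a nonempty finite set of *instructions* $(q,r,q',\rho)$. Here $q$ and $q'$ are states, $r$ is a residue modulo $6$, and the *multiplier* $\rho\geq5/3$ is rational, with $\rho i$ an integer whenever $i\equiv r$. In particular $6\rho$ is an integer. The instruction permits a move from $(q,i)$ to $(q',\rho i)$ when $i\equiv r$.

A *run* is a sequence of such moves starting from $(q_0,1)$. It is *recurring* if it visits $q_0$ infinitely often. A machine is *deterministic* if it has at most one instruction for each $(q,r)$. Such a machine *halts* if it has no infinite run.

Every two-counter machine can be put in this form. Represent counter values $j,k$ at time $t$ by $i=2^j3^k5^t$, note that $i\bmod6$ reveals which counters are zero, and use the multipliers $5,10,15,5/2,5/3$. An input $j$ can be loaded by one initial instruction with multiplier $5\cdot2^j$. Two known results on two-counter machines therefore apply.

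(M1) Halting of deterministic machines is undecidable, even when the number of states is bounded by a suitable constant (Minsky [14, Chapter 14]).

(M2) The existence of a recurring run of a machine, not necessarily deterministic, is $\Sigma^1_1$-hard (Alur and Henzinger [2], building on [9]).

Given a finite set $C$ of *colors*, let $V=(C\times[0,\infty))\cup\{\omega\}$. The point $(c,s)$ has color $c$ and *position* $s$. The point $\omega$ has a color of its own and position $0$.

A *step kernel* is a symmetric function $K:V\times V\to\mathbb Q$ whose value is determined by the two colors and by the signs of finitely many forms

$$\lambda s-\lambda's'-\gamma,\qquad\lambda,\lambda',\gamma\in\mathbb Q,\quad\lambda,\lambda'\geq0,\tag{2}$$

in the two positions. It is *regular* if none of these forms vanishes at a point of $\mathbb Z^2$. Write $Q_K(\mu)=\iint K\,d\mu\,d\mu$. The next lemma is proved in Appendix A.

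**Lemma 3.** *Let $\beta\in(0,1/8]$ be rational, and let $\mu$ range over the probability measures on $V$.*

*(a) From a deterministic machine one can compute a regular step kernel $K$ and a step kernel $K^+$, whose numbers of colors and forms are bounded in terms of the number of states, with the following properties.*

- *If the machine does not halt, then $Q_K(\mu)\geq0$ and $Q_{K^+}(\mu)>0$ for all $\mu$. Moreover, $Q_K(\mu)>0$ if $\mu$ is concentrated on a bounded set of positions.*
- *If it halts, then $Q_K(\mu)=Q_{K^+}(\mu)<0$ for some $\mu$ with $\mu(\omega)\geq1-\beta$, supported on $\omega$ and finitely many points with positive integer positions.*

*(b) From any machine one can compute a step kernel $K^*$ with $Q_{K^*}\geq0$, such that $Q_{K^*}(\mu)=0$ for some $\mu$ if and only if the machine has a recurring run. Every such $\mu$ has infinite support and satisfies $\mu(\omega)\geq1-2\beta$.*

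**Theorem 1.** *Let $n\geq2$. From a deterministic machine one can compute a neutral, imitative, piecewise linear rule $L$ such that*

*(i) if the machine does not halt, $L$ is FOM;*

*(ii) if it halts, $L$ is reversed at a pair of finitely supported distributions.*

*Consequently, it is undecidable whether a piecewise linear rule is FOM, even among rules whose length is bounded by a suitable constant.*

*Proof.* Let $n=2$ and take $K$ from Lemma 3(a) with $\beta=1/8$. The payoff of the lone individual will serve as the unit in which the other two payoffs are measured.

Step 1: Construction. Number the colors $1,\dots,|C|$ and put $\kappa=1/(3|C|+3)$. For $0<\xi\leq\kappa$ define $\pi_\xi:[0,1]\to V$ by

$$\pi_\xi(y)=\Big(c,\ \frac{y-3c\kappa}{\xi}-1\Big)\quad\text{if }3c\kappa+\xi\leq y\leq(3c+1)\kappa+\xi,$$

and $\pi_\xi(y)=\omega$ otherwise. These intervals are disjoint and lie in $(\kappa,1)$. Let

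$$k(x,y,z)=\int_0^{\min(x,\kappa)}K(\pi_\xi y,\pi_\xi z)\,d\xi.$$

We claim that $k$ is piecewise linear. Fix the colors of $\pi_\xi y$ and $\pi_\xi z$, substitute their positions into a form (2), and multiply by $\xi$. The result is affine in $(\xi,y,z)$. The coefficient of $\xi$ is the value of the form at a point of $\{-1,0\}^2$, which is nonzero by regularity. The inequalities that determine the colors also involve $\xi$ with a nonzero coefficient.

Hence the integrand is determined by the signs of finitely many expressions $\xi-\ell_i(y,z)$, with $\ell_i$ rational and affine. For given $(y,z)$ these vanish at only finitely many $\xi$. It follows that $k$ is a rational linear combination, over sets $I$ of indices, of the functions

$$\Big(\min\big\{x,\kappa,\min_{i\notin I}\ell_i(y,z)\big\}-\max\big\{0,\max_{i\in I}\ell_i(y,z)\big\}\Big)^+.$$

This proves the claim. From this expression compute an integer $\Lambda$ larger than the Lipschitz constant of $k$ in its second argument. Let $L=L_h$, where

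$$h(x;y,z)=\operatorname{sym}\big[k(x,y,z)-k(y,x,z)+\Lambda(x-\kappa)^+-\Lambda(y-\kappa)^+\big].$$

The bracket is antisymmetric in $x$ and $y$, so $\Psi(G,G)=0$.

Step 2: The slope of $u_G$. For $x\geq\kappa$, the term $k(x,y,z)$ does not depend on $x$. The choice of $\Lambda$ therefore makes $u_G$ strictly increasing on $[\kappa,1]$. For $x\leq\kappa$ we have $\pi_\xi x=\omega$ for all $\xi$, so $k(y,x,z)$ does not depend on $x$. Writing $\pi_\xi G$ for the image of $G$, we obtain

$$u_G(x')-u_G(x)=\int_x^{x'}Q_K(\pi_\xi G)\,d\xi,\qquad0\leq x<x'\leq\kappa.\tag{3}$$

Step 3: Proof of (i). The measure $\pi_\xi G$ is concentrated on positions at most $\kappa/\xi$. If the machine does not halt, the integrand in (3) is therefore positive. So $u_G$ is strictly increasing for every $G$, and Lemma 2(i) applies.

Step 4: Proof of (ii). Suppose that the machine halts, and take $\mu$ from Lemma 3(a). Let $(c_j,s_j)$ be its atoms other than $\omega$. Choose $\xi_0\in(0,\kappa)$ with $\xi_0s_j<\kappa$ for all $j$, and put $y_j=3c_j\kappa+(s_j+1)\xi_0$.

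For $\xi$ near $\xi_0$, the point $\pi_\xi y_j$ has color $c_j$ and position near the integer $s_j$. By regularity, all values of $K$ among these points and $\omega$ are constant for $\xi$ in some interval $[x_1,x_2]\subset(0,\kappa)$ with $x_1<\xi_0<x_2$.

Let $F$ and $G$ both put mass $\mu(c_j,s_j)$ on $y_j$. Let $G$ put the remaining mass $\mu(\omega)$ on $x_1$, and let $F$ put it on $x_2$. Then $F$ sfosd $G$, and (3), applied to $G$ and to $F$, gives

$$\Psi(F,G)=-\Psi(G,F)=\mu(\omega)(x_2-x_1)Q_K(\mu)<0.$$

Lemma 2(ii) now gives (ii).

The length of $L$ is bounded in terms of the number of states, so the last assertion follows from (M1). □

For $n=1$, the necessity proofs in [18] use only environments with a handful of payoff values. Nothing similar is possible for larger samples.

**Corollary 1.** *Let $n\geq2$. There is no computable function $N(L)$ such that every piecewise linear rule $L$ that is not FOM violates the definition in an environment with at most $N(L)$ payoff values per action.*

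*Proof.* By Lemma 1, the existence of such a violation is an elementary statement. Such a function would thus make first-order monotonicity decidable. □

## 4 Large population dynamics

We now consider the long run. In an infinite population with independent uniform sampling, the shares evolve according to

$$p_a^{t+1}=p_a^t+\sum_{\mathbf a\in A^{n+1}}p^t_{a_0}\cdots p^t_{a_n}\,\Gamma_a(\mathbf a).\tag{4}$$

**Definition 4.** A rule *learns* if, in every environment, $p^t(A^*)\to1$ whenever $p^0(A^*)>0$. Its *worst-case loss* is the supremum of

$$\limsup_{t\to\infty}\Big(\max_am_a-\sum_ap_a^tm_a\Big)$$

over all environments and initial states with $p^0(A^*)>0$.

The worst-case loss lies in $[0,1]$, and it is zero for a rule that learns.

**Lemma 4.** *Every FOM rule learns. Suppose instead that the population is initially split between actions $a$ and $b$ and follows an imitative rule. If the rule is reversed at $(F_a,F_b)$, then $p_a^t\to0$. If it stalls there, then $p_a^t$ is constant.*

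*Proof.* For a FOM rule, the increment of $p(A^*)$ in (4) is nonnegative and continuous in the state, and it is positive when $0<p(A^*)<1$. If $p^t(A^*)$ rose from a positive value to a limit below $1$, compactness would bound the increments away from zero, which is impossible. The same argument applies to $p_b^t$ for a reversed rule. The last assertion is immediate. □

Together with Theorem 1, this shows that learning is undecidable for piecewise linear rules when $n\geq2$. In that theorem, however, the two distributions may be very close. To move them apart we use a second construction, in which a single quadratic form controls the slope of $u_G$ over almost the whole payoff range.

**Lemma 5.** *Let $n=2$ and let $\eta\in(0,1)$ be rational. From a step kernel $K$ one can compute a neutral, imitative, semialgebraic rule $L$ with the following properties.*

*(i) If $Q_K>0$ on all probability measures, then $L$ is FOM.*

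*(ii) If a probability measure $\mu$ has $\mu(\omega)>0$ and $Q_K(\mu)<0$, then $L$ is reversed at a pair $(F,G)$. If instead $Q_K(\mu)=0$, it stalls at such a pair. In both cases $G$ is concentrated on $[0,\eta]$, $F$ pays $1$ with probability $\mu(\omega)$, and $m_F-m_G=(1-\eta)\mu(\omega)$.*

*Proof.* Divide $[0,\eta)$ into $|C|$ equal intervals, closed on the left, one for each color. If $y$ lies a fraction $t\in[0,1)$ of the way through the interval of color $c$, let $\pi(y)=(c,t/(1-t))$. On $[\eta,1]$, the interval of $\omega$, let $\pi=\omega$. Put $\bar K(x,z)=K(\pi x,\pi z)$.

Call $U\subseteq[0,1]^2$ *monotone* if $1_U(x,z)$ is nondecreasing in $x$, is nonincreasing in $z$, and depends only on $\min(x,\eta)$ and $\min(z,\eta)$. We first show that

$$\bar K=\sum_ib_i1_{U_i}\tag{5}$$

for finitely many semialgebraic monotone sets $U_i$ and rationals $b_i$.

Intersections of monotone sets are monotone, so such sums form an algebra containing the constants. For each color interval $I$, the sets $\{x\text{ lies to the right of }I\}$ and $\{z\text{ lies to the left of }I\}$ are monotone. Hence the algebra contains the indicator of every box $I\times I'$ of color intervals.

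Consider the part of such a box on which a given form (2) is positive, or the part on which it is nonnegative. Adjoin all points with $x$ to the right of $I$ or $z$ to the left of $I'$. Since $\lambda,\lambda'\geq0$, the resulting set is monotone, and its intersection with the box is the part we started with. The algebra therefore contains the indicator of every sign pattern in every box. This proves (5), and the proof is constructive.

Now let

$$g(x,z)=\sum_i|b_i|\big(1_{U_i}(x,z)-1_{U_i}(z,x)\big)+\min(x,\eta)-\min(z,\eta).$$

This function is antisymmetric. For every $z$ and every $\theta\in[0,1]$, the map $x\mapsto g(x,z)-\theta\bar K(x,z)$ is strictly increasing on $[0,\eta]$ and constant on $[\eta,1]$. With $\phi(x)=(x-\eta)^+$, let $L=L_h$ for

$$h(x;y,z)=\operatorname{sym}\big[\phi(x)\bar K(y,z)-\phi(y)\bar K(x,z)+g(x,z)\big].$$

Then $\Psi(G,G)=0$. Writing $\theta_G=\int\phi\,dG\in[0,1]$, we have

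$$u_G(x)=\phi(x)\,Q_K(\pi G)+\int\big[g(x,z)-\theta_G\bar K(x,z)\big]\,dG(z).$$

So $u_G$ is strictly increasing on $[0,\eta]$, and affine on $[\eta,1]$ with slope $Q_K(\pi G)$. Lemma 2(i) gives (i).

For (ii), note that $\pi$ maps $[0,\eta)$ bijectively onto $V\setminus\{\omega\}$. Choose $F$ and $G$ with $\pi F=\pi G=\mu$, placing the mass of $\omega$ at $\eta$ under $G$ and at $1$ under $F$. Then $F$ sfosd $G$ and

$$\Psi(F,G)=-\Psi(G,F)=(1-\eta)\mu(\omega)Q_K(\mu).$$

Lemma 2(ii) completes the proof. □

**Theorem 2.** *Let $n\geq2$ and let $\eta\in(0,1)$ be rational. No algorithm distinguishes the following two cases for a neutral, imitative, semialgebraic rule, even given that one of them holds.*

*(i) The rule is FOM.*

*(ii) The rule is reversed at a pair $(F,G)$ in which $F$ pays $1$ with probability at least $1-\eta$ and $G$ never pays more than $\eta$.*

*Consequently, for no $\varepsilon<1/2$ is there an algorithm that computes the worst-case loss of every semialgebraic rule to within $\varepsilon$.*

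*Proof.* Apply Lemma 5 to the kernel $K^+$ of Lemma 3(a), with $\beta=\min(\eta,1/8)$. Case (i) occurs if the machine does not halt, and case (ii) occurs if it does. By Lemma 4, the worst-case loss is $0$ in the first case and at least $(1-\eta)^2$ in the second. If $\eta$ is chosen with $(1-\eta)^2>2\varepsilon$, an approximation to within $\varepsilon$ would decide halting. □

The constant $1/2$ is sharp, since the answer "$1/2$" is never off by more than that.

Our next result identifies the degree of undecidability. A property of finite descriptions is *arithmetical* if it can be expressed by placing finitely many quantifiers over integers in front of a decidable condition. It is $\Pi^1_1$ if one may also begin with a universal quantifier over infinite sequences of integers. It is $\Pi^1_1$-*complete* if, in addition, every $\Pi^1_1$ property reduces to it by a computable map. Such a property is not arithmetical. The $\Sigma^1_1$ properties are the negations of the $\Pi^1_1$ properties.

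**Theorem 3.** *Let $n\geq2$. For semialgebraic rules, being FOM is $\Pi^1_1$-complete, and so is learning. Both statements remain true for neutral imitative rules.*

*Proof.* Hardness: Apply Lemma 5 to the kernel $K^*$ of Lemma 3(b). If the machine has no recurring run, the rule is FOM and learns. If it has one, the rule stalls at some pair, so it is not FOM and does not learn. Now use (M2).

Membership: Code an environment by the values of its distribution functions at the rationals. Validity of the code and membership in $A^*$ are arithmetical in the code.

A bounded semialgebraic function is a uniform limit of a computable sequence of rational combinations of indicators of semialgebraic sets. By inclusion and exclusion, these sets may be taken to be defined by strict polynomial inequalities. Each such set is the union of a computable sequence of rational boxes. Its probability, and hence each $\Gamma_a(\mathbf a)$, is therefore arithmetical in the code.

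By Lemma 1, being FOM is an arithmetical condition required of all codes. By (4), learning is an arithmetical condition required of all codes and initial states. □

*Remark 2.* Every rule in the hardness argument satisfies the FOM inequalities in all finitely supported environments, because $Q_{K^*}>0$ on finitely supported measures. Yet when the machine has a recurring run, there is an environment in which the population never moves. Taking $\beta\leq\eta/2$, the two actions there are as far apart as in Theorem 2(ii).

## 5 Discussion

The results concern characterizations, that is, conditions that are both necessary and sufficient. They leave room for useful sufficient conditions. For example, when $n=2$ the rule $L_h$ is FOM if $h$ is strictly increasing in $x$ and $h(x;y,z)+h(y;z,x)+h(z;x,y)=0$. They also leave room for characterizations within narrower families. The rules we construct are not offered as descriptions of behavior. They show that imitation, neutrality, continuity and a bound on the number of linear pieces do not together restrict a family enough, once that bound is large.

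The richness of the set of environments is essential. If payoffs are known to lie in a given finite set of rationals, all three properties are elementary, and hence decidable, for every $n$. The obstacle comes from the same demand that makes the characterizations for $n=1$ so sharp, namely that a rule work for all distributions.

Comparing rules is no easier than recognizing them. Oyarzun and Ruf show that for $n=1$ no FOM rule is best in every environment. For $n=2$ one cannot even decide whether one FOM rule always does at least as well as another. To see this, take $h$ from Theorem 1, let $h_0=x-(y+z)/2$, and choose an integer $M$ larger than the Lipschitz constant of $h$. Built with a common bound $H$, the rules $L_{h+Mh_0}$ and $L_{Mh_0}$ are both FOM. By (1), the first always gives at least as high a value of $p'(A^*)$ if and only if the machine does not halt.

Some questions remain open. Theorems 2 and 3 use discontinuous rules, and we have not determined the exact complexity of first-order monotonicity for piecewise linear ones. The undecidability results in Appendices B and C are likewise proved for semialgebraic rules only.

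## A Technical lemmas

We first build a quadratic form that detects paths. We then design the paths so that they encode runs.

A *network* on $V$ consists of a Borel set of *terminal* points, not containing $\omega$, and two Borel relations.

- *Conflict* is symmetric. It holds between $\omega$ and itself, and between any two points of $V\setminus\{\omega\}$ whose positions differ by at most $1/2$. It may hold for other pairs too.
- A *link* $v\to v'$ makes $v'$ a successor of $v$, and $v$ a predecessor of $v'$. The point $\omega$ has no predecessor, and terminal points have no successor. Any two successors of a point conflict, as do any two predecessors.

A set is *free* if no two distinct members conflict. A *chain* is a finite or infinite sequence $\omega=v_0\to v_1\to\cdots$ of distinct points that form a free set. It is *complete* if it ends at a terminal point. Its *geometric measure* is the probability measure with mass proportional to $\beta^i$ at $v_i$.

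Let $d(\omega)=\beta^2$, let $d=1/2$ at terminal points, and let $d=1+\beta^2$ elsewhere. Define

$$K(v,v')=\begin{cases}\frac12\big(d(v)+d(v')\big)&\text{if $v$ and $v'$ conflict,}\\-\beta&\text{if they do not, and $v\to v'$ or $v'\to v$,}\\0&\text{otherwise.}\end{cases}$$

Let $K^+=K+1$ on pairs of distinct conflicting points, and $K^+=K$ elsewhere.

**Lemma 6.** *(i) The geometric measure $\mu$ of a complete chain satisfies $Q_K(\mu)=Q_{K^+}(\mu)<0$.*

*(ii) If there is no complete chain, then $Q_K(\mu)\geq0$ for every probability measure $\mu$, strictly so if $\mu$ is concentrated on a bounded set of positions.*

*(iii) If there is no complete chain, the probability measures with $Q_{K^+}(\mu)=0$ are exactly the geometric measures of infinite chains.*

*Proof.* Step 1: Measures on free sets. Let $\mu$ be purely atomic, with a free set of atoms. Then $Q_K(\mu)=Q_{K^+}(\mu)$. Among the atoms, each has at most one successor and at most one predecessor, and $Q_K(\mu)$ is the sum of the contributions of the connected components of the link graph.

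On a component without $\omega$ we have $d\geq1/2$, and each point has at most two neighbors. Its contribution is therefore at least $(\frac12-2\beta)\sum\mu(v)^2>0$.

The component of $\omega$, if present, is a chain. Put $\mu_i=\mu(v_i)$. If the chain consists of $\omega$ alone, it contributes $\beta^2\mu_0^2$. If it ends at $v_N$ with $N\geq1$, it contributes

$$\sum_{i=0}^{N-1}(\mu_{i+1}-\beta\mu_i)^2+\big(d(v_N)-1\big)\mu_N^2.$$

Here $d(v_N)-1$ equals $-1/2$ for a complete chain and $\beta^2$ otherwise. If the chain is infinite, it contributes $\sum_{i\geq0}(\mu_{i+1}-\beta\mu_i)^2$.

This proves (i). It also shows that, in the absence of complete chains, $Q_K(\mu)\geq0$ for the measures of this step, with equality exactly for geometric measures of infinite chains.

Step 2: Proof of (ii). Let $\mu$ have finite support. If two distinct atoms $v,v'$ conflict, then $K(v,v)+K(v',v')-2K(v,v')=0$. So $Q_K$ is an affine function of the mass shifted between them, and we can empty one into the other without raising $Q_K$. This is the argument of Motzkin and Straus [16]. Repeating it, we reach a measure on a finite free subset of the original support. By Step 1, $Q_K(\mu)>0$.

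A free set with positions at most $S$ has at most $2S+2$ points, and $K$ takes finitely many values. Only finitely many matrices therefore arise from such sets, and each defines a positive function on a compact simplex. Hence there is $\varepsilon_S>0$ with $Q_K(\mu)\geq\varepsilon_S$ for every finitely supported probability measure with positions at most $S$.

For general $\mu$, let $\hat\mu_N$ be the empirical measure of $N$ independent draws. Since $K$ is bounded, $E\,Q_K(\hat\mu_N)\to Q_K(\mu)$. Both assertions follow.

Step 3: Proof of (iii). If $Q_{K^+}(\mu)=0$, then by (ii) the distinct conflicting pairs have $\mu\otimes\mu$-measure zero. On each set $C\times[j/2,(j+1)/2)$, the measure $\mu$ is therefore zero or a single atom. So $\mu$ is purely atomic, its atoms form a free set, and Step 1 applies. The converse is also contained in Step 1. □

In the rest of this appendix, $\delta=1/(100\bar\alpha)$, where $\bar\alpha$ is the largest numerator of a multiplier of the machine in lowest terms.

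*Proof of Lemma 3(a).* Step 1: The network. A color consists of a residue $r$ modulo $6$, a set $B$ of states, and a flag that says whether the point is a *top*. Tops must have $B=\emptyset$. A point with position $s$ is terminal if $r\equiv1$, $q_0\in B$ and $|s-1|\leq\delta$.

The point $\omega$ links to every top. For points $v,v'\neq\omega$ with data $(r,B,s)$ and $(r',B',s')$, let $v\to v'$ if $v$ is not terminal, $v'$ is not a top, $r'\equiv r-1$, and $|s-s'-1|\leq\delta$. Two such points conflict if one of the following holds, in either order.

(C1) $|s-s'|\leq1/2$, or both points are tops.

(C2) $0.05\leq|s'-\rho s|\leq0.1$ for some multiplier $\rho$.

(C3) Some instruction $(q,r,q',\rho)$ has $q\in B$, $q'\notin B'$ and $|s'-\rho s|<0.05$.

(C4) The point $v'$ is a top, and some instruction $(q,r,q',\rho)$ has $q\in B$ and $s'-\rho s<0.05$.

By (C1) this is a network. Its kernels $K$ and $K^+$ are step kernels, and their numbers of colors and forms are bounded in terms of the number of states. At integer points $s'-\rho s\in\frac16\mathbb Z$. Since also $0<\delta<1$, the kernel $K$ is regular.

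After the first link of a chain, positions fall by at least $1-\delta$ at each link, so there is no infinite chain. A geometric measure gives $\omega$ mass at least $1-\beta$. By Lemma 6, it remains to prove two things: a halting machine yields a complete chain with positive integer positions, and any complete chain forces the machine to halt.

Step 2: A halting machine yields a complete chain. Choose $N$ larger than every integer in the maximal run. For $1\leq i\leq N$, let $z_i$ have position $i$, residue $i\bmod6$, and state set

$$B_i=\{q:(q,i)\text{ occurs in the run}\}.$$

Let $z_N$ be the only top. Then $\omega\to z_N\to\cdots\to z_1$, and $z_1$ is terminal.

Distinct $z_i$ satisfy neither (C1) nor (C2). If an instruction $(q,r,q',\rho)$ applies to a pair $(q,i)$ in the run, then by determinism $(q',\rho i)$ is in the run. Thus $q'\in B_{\rho i}$ and $N-\rho i\geq1$, which excludes (C3) and (C4).

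Step 3: A complete chain forces halting. Write the chain as $\omega\to z_N\to\cdots\to z_1$. Let $s_i$ and $B_i$ be the position and state set of $z_i$, and put $s_0=0$. The residue of $z_i$ is $i\bmod6$, and

$$|s_{i+1}-s_i-1|\leq\delta,\qquad0\leq i<N.$$

The positions may drift far from the integers, but (C2) keeps multiplication accurate. Let $\rho=\alpha/\alpha'$ be a multiplier in lowest terms, and put $e_j=s_{\alpha j}-\rho s_{\alpha'j}$ for $0\leq j\leq N/\alpha$. Then $e_0=0$ and $|e_{j+1}-e_j|\leq2\alpha\delta\leq0.02$. For $j\geq1$ the points $z_{\alpha j}$ and $z_{\alpha'j}$ are distinct, so $|e_j|\notin[0.05,0.1]$ by (C2). By induction,

$$|e_j|<0.05,\qquad0\leq j\leq N/\alpha.\tag{6}$$

Suppose that $q\in B_i$ and that the instruction $(q,r,q',\rho)$ has $r\equiv i$. Then $i<N$, because $B_N=\emptyset$. Also $i=\alpha'j$ for some $j\geq1$, because $\rho i$ is an integer.

We claim that $\alpha j\leq N$. Otherwise $j_0=\lfloor N/\alpha\rfloor\leq j-1$, and

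$$s_N\leq s_{\alpha j_0}+(\alpha-1)(1+\delta),\qquad\rho s_i\geq\rho s_{\alpha'j_0}+\alpha(1-\delta).$$

Hence $s_N-\rho s_i\leq e_{j_0}-1+2\alpha\delta<0$, and $z_i$ conflicts with $z_N$ by (C4). This proves the claim.

Now (6) and (C3) give $q'\in B_{\rho i}$. Starting from $q_0\in B_1$, we conclude that every pair $(q,i)$ in a run has $i\leq N$ and $q\in B_i$. The integers in a run increase strictly, so the machine halts. □

*Proof of Lemma 3(b).* We use two networks that share only $\omega$ and have no terminal points. The first marks the integers. The second carries a run whose positions lie slightly above integers, by an error that grows except at visits to $q_0$.

In the first network the colors are the residues modulo $6$. The links are $\omega\to(1,1)$ and $(r,s)\to(r+1,s+1)$ for $s\geq1$. There are no conflicts beyond those required of every network. The only infinite chain runs through the points $(i\bmod6,i)$, $i\geq1$.

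In the second network the colors are the instructions. The point $\omega$ links to each point whose instruction starts in $q_0$ and whose position lies in $(1,1+\delta)$. A point with instruction $(q,r,q',\rho)$ and position $s>1$ links to each point whose instruction starts in $q'$ and whose position $\tilde s$ satisfies

$$\tilde s=\rho s\ \text{ if }q'\neq q_0,\qquad|\tilde s-\rho s|<0.1\ \text{ if }q'=q_0.$$

Besides the required conflicts, points with multipliers $\rho,\tilde\rho$ and positions $s,\tilde s$ conflict if $|\rho s-\tilde\rho\tilde s|\leq1/2$. Two successors of a point are less than $0.2$ apart, so they conflict. A successor of $\omega$ has no other predecessor, because $5/3-0.1>1+\delta$. Any other two predecessors of a point conflict by the added condition. So this is a network.

Let $K_1^+$ and $K_2^+$ be the two kernels, extended by zero to the union $V$ of the networks. Call a point $(r',s')$ of the first network and a point $((q,r,q',\rho),s)$ of the second *misaligned* if $s'\leq s<s'+1$, unless $r=r'$ and $0<s-s'<\delta$. Let $P$ be the symmetric indicator of misalignment, and put

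$$K^*=K_1^++K_2^++P.$$

This is a step kernel. Each of its three terms has a nonnegative quadratic form, by Lemma 6(ii).

Necessity: Suppose that $Q_{K^*}(\mu)=0$. By Lemma 6(iii), the restriction of $\mu$ to each network is zero or a multiple of the geometric measure of an infinite chain. At least one restriction is nonzero, so $\mu(\omega)>0$, and hence both are nonzero. In particular $\mu$ has infinite support, and $\mu(\omega)=(1-\beta)/(1+\beta)\geq1-2\beta$.

Let the second chain have instructions $(q_t,r_t,q_{t+1},\rho_t)$ and positions $s_t$, for $t\geq0$. No two atoms are misaligned, and the first chain occupies every positive integer. Thus

$$s_t=i_t+e_t,\qquad i_t\in\mathbb N,\quad i_t\equiv r_t,\quad0<e_t<\delta,$$

with $i_0=1$. The number $\rho_ti_t$ is an integer, $\rho_te_t<0.01$, and $|s_{t+1}-\rho_ts_t|<0.1$. It follows that $i_{t+1}=\rho_ti_t$, so $(q_t,i_t)$ is an infinite run.

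Whenever $q_{t+1}\neq q_0$ we have $e_{t+1}=\rho_te_t\geq\frac53e_t$. Since $0<e_t<\delta$ for all $t$, the run must visit $q_0$ infinitely often.

Sufficiency: Take a recurring run $(q_t,i_t)$ with multipliers $\rho_t$, and set $e_{t+1}=\rho_te_t$ whenever $q_{t+1}\neq q_0$. At each visit to $q_0$, choose $e_t>0$ so small that the errors stay below $\delta$ until the next visit. The instructions used, placed at positions $s_t=i_t+e_t$, form a linked sequence starting from $\omega$.

The sequence is free, because $s_t$ and $\rho_ts_t$ lie within $0.01$ of the strictly increasing integers $i_t$ and $i_{t+1}$. None of its points is misaligned with the chain of the first network. Giving mass proportional to $1$ to $\omega$, and to $\beta^i$ to the $i$th later point of each chain, we obtain $Q_{K^*}(\mu)=0$. □

## B Second-order monotonicity

This appendix shows that the boundary for SOM rules is the same as for FOM rules. The quadratic form will now control the curvature of $u_G$.

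**Theorem 4.** *It is decidable whether a semialgebraic rule is SOM if and only if $n=1$.*

*Proof.* For $n=1$, [18, Proposition 7] states that a rule is SOM if and only if it is imitative and every $g_{ab}(x,y)$ is antisymmetric and concave in $y$. This is elementary. Now let $n=2$, and take $K$ from Lemma 3(a). By construction its values lie in $[-1,2]$.

Step 1: Smoothing the kernel. Let $\ell_1,\dots,\ell_N$ be the forms of $K$. They have rational coefficients and no integer zeros, so we can compute a rational $\varepsilon>0$ with $|\ell_i|>2\varepsilon$ on $\mathbb Z^2$. For each pair of colors, off the zeros of the forms, we can write

$$K=\Phi\big(1_{\{\ell_1>0\}},\dots,1_{\{\ell_N>0\}}\big),$$

where $\Phi:[0,1]^N\to[-1,2]$ is affine in each argument.

Choose piecewise polynomial $C^2$ functions $\sigma,\tau:\mathbb R\to[0,1]$ with rational coefficients and breakpoints as follows. Outside $[-\varepsilon,\varepsilon]$, the function $\sigma$ is the indicator of the positive numbers. The function $\tau$ equals $1$ on $[-\varepsilon,\varepsilon]$ and $0$ outside $[-2\varepsilon,2\varepsilon]$. Let $\tilde K$ be the symmetrization of

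$$\Phi\big(\sigma(\ell_1),\dots,\sigma(\ell_N)\big)+3\sum_i\tau(\ell_i).$$

If some $|\ell_i|\leq\varepsilon$, this expression is at least $2$. Otherwise its first term equals $K$. So $\tilde K\geq K$, with equality at integer positions. The first and second derivatives of $\tilde K$ in the positions are bounded.

Step 2: The rule. Take $\pi$ from the proof of Lemma 5, with $\eta=1/2$. On each color interval in $[0,1/2)$ let $\chi=t^5(1-t)^5$, where $t$ is the coordinate used there. Extend $\chi$ to a nonnegative piecewise polynomial $C^2$ function on $[0,1]$, with rational coefficients and breakpoints, that equals $1$ on $[3/4,1]$. Put

$$J(x,z)=\chi(x)\chi(z)\tilde K(\pi x,\pi z).$$

Within a color interval, the first two $x$-derivatives of $\tilde K(\pi x,\pi z)$ are $O((1-t)^{-2})$ and $O((1-t)^{-4})$. Hence $J$ is $C^2$ in $x$ on $[0,1]$, and we can compute an integer $\Lambda\geq\sup|\partial_x^2J|$.

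Let $\phi(x)=-((x-\frac34)^+)^2$ and $\psi(x)=-((\frac34-x)^+)^2$, and take

$$h(x;y,z)=\operatorname{sym}\big[\phi(x)J(y,z)-\phi(y)J(x,z)+\Lambda\psi(x)-\Lambda\psi(y)\big].$$

Then $\Psi(G,G)=0$ and $u_G$ is $C^1$. On $(0,3/4)$ we have $u_G''\leq\Lambda-2\Lambda\leq0$. On $(3/4,1)$ we have $u_G''=-2\iint J\,dG\,dG$.

Step 3: The two cases. Let $\nu_G$ be the image under $\pi$ of the measure $\chi\,dG$. If the machine does not halt, then $\iint J\,dG\,dG\geq Q_K(\nu_G)\geq0$. Every $u_G$ is then concave, and $L_h$ is SOM by (1) and Lemma 1.

If the machine halts, take $\mu$ from Lemma 3(a). Choose a finitely supported $G$ with $\nu_G$ a positive multiple of $\mu$, splitting the mass of $\omega$ equally between $3/4$ and $1$. Then $u_G$ is strictly convex on $[3/4,1]$. Obtain $F$ by moving both of these atoms to $7/8$. Then $F$ sosd $G$, $F\neq G$, $m_F=m_G$ and $\Psi(F,G)<0$. Giving $F$ to the lone action of a lopsided group and $G$ to all other actions violates SOM.

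For $n>2$, ignore the additional observations. Remark 1 preserves SOM. The violation also persists, since every subgroup of a lopsided group is either unanimous or lopsided with the same lone member. □

## C Improving rules

For expected payoffs the boundary lies one observation further out. The decidable cases are essentially due to Schlag [21], [22]. We include a short argument in our framework.

**Theorem 5.** *It is decidable whether a semialgebraic rule is improving if and only if $n\leq2$.*

*Proof.* Decidability: An improving rule is imitative. Indeed, suppose that some observation leads to an unobserved action with positive probability. Give all observed actions the same distribution, with atoms at the observed payoffs and at $1$, and let the other actions pay $0$. The expected average payoff in that group falls.

Being imitative is elementary. For an imitative rule, Lemma 1 requires $\sum_am_a\Gamma_a(\mathbf a)\geq0$ for each $\mathbf a$. When $n\leq2$ there are three kinds of groups.

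In a unanimous group the sum is zero.

If all actions in the group are distinct, then for fixed means the sum is linear in each distribution. Every distribution is a mixture of distributions with the same mean and at most two points in their support. It therefore suffices to test those, which is an elementary condition.

Finally, let $n=2$ and $\mathbf a=(a,b,b)$. We can write $\Gamma_a=\Psi(F_a,F_b)$ for a semialgebraic $h(x;y,z)$, symmetric in $y$ and $z$, that is computed from $L$. The requirement is $(m_F-m_G)\Psi(F,G)\geq0$ for all $F,G$. Put $f(y)=h(1;y,y)-h(0;y,y)$. We claim that the requirement is equivalent to the elementary condition

$$f\geq0,\qquad h(x;y,z)=\tfrac12\big[f(y)(x-z)+f(z)(x-y)\big].\tag{7}$$

If (7) holds, then $\Psi(F,G)=(m_F-m_G)\int f\,dG$, so the requirement is met.

Conversely, consider distributions on a finite set $X$ containing $0$ and $1$, and let $G$ have full support on $X$. The affine function $F\mapsto\Psi(F,G)$ is nonnegative where $m_F>m_G$ and nonpositive where $m_F<m_G$. Hence

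$$u_G(x)=\lambda(G)(x-m_G)\ \text{ on }X,\qquad\lambda(G)=u_G(1)-u_G(0)\geq0.$$

Both $\lambda(G)$ and $\lambda(G)m_G=-u_G(0)$ are polynomials of degree at most two on the simplex, and $m_G$ is affine and nonconstant. So $\lambda$ is affine, that is, $\lambda(G)=\int f\,dG$. Comparing the coefficients of the two quadratic forms in $G$ gives (7) on $X$, and $X$ was arbitrary.

Undecidability: Let $n=3$. Take $K$ from Lemma 3(a) and $\pi$ from the proof of Lemma 5, and put

$$h(x;y_1,y_2,y_3)=\operatorname{sym}\big[(x-y_1)K(\pi y_2,\pi y_3)\big].$$

By (1), the expected change of the average payoff in a lopsided group is $(m_a-m_b)^2Q_K(\pi F_b)/(4H)$. Thus $L_h$ is improving if and only if $Q_K\geq0$, which holds if and only if the machine does not halt. Larger samples are handled as in Theorem 4. □
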